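# TRUTHFUL AGREEMENT ON REFERENCE OBJECTIVES: A MEDIAN VOTER THEOREM FOR MANY OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A group of $m\ge2$ members must choose levels for $n\ge2$ objectives. Each member states a reference point, or more generally an increasing path of reference points, and judges an outcome by the highest point of that path which it attains. A *rule* merges the stated paths into one, without using the attainable set. The outcome is the last attainable point of the merged path. Three results are proved.

-- For the Pareto order there are rules that treat all members equally and are independent of the scales of the objectives. On every closed attainable set with free disposal, convex or not, they give a weakly efficient outcome, and no coalition can make all its members better off by misstating its goals.

-- For the Pareto order, all strategy-proof rules that commute with translations are determined. They correspond one-to-one to finite combinatorial objects, here called constitutions. Exactly one of them is symmetric in both members and objectives if $m$ and $n$ are coprime, and none is otherwise.

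-- Let the order be given by any closed, convex, pointed cone with interior in $R^n$, and let all straight paths be admissible. A strategy-proof rule that commutes with translations and treats members equally exists if and only if the cone is simplicial. For any other cone, every strategy-proof rule that commutes with translations lets one member dictate at least three independent criteria.

## 1. INTRODUCTION

This paper concerns the use of reference objectives by a group whose members need not be sincere. Wierzbicki [14] asked whether a group reaches a compromise by balancing preferences or by agreeing on goals. He proposed a procedure of the second kind: the members state reference points, these are averaged, and the model answers the average with a Pareto point.

An average, however, rewards exaggeration. Suppose the only constraint is $\sum q_i\le0$, one member states $0$, and the other wants a Pareto point $z\ne0$. The second member obtains $z$ by stating $2z$. This suggests three questions.

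-- Can goals be merged so that nobody gains by misstating them, whatever the model turns out to be?

-- If so, what are all the ways of doing it, and do they require a choice of scales?

-- The theory in [14] admits general positive cones. Which cones permit such an agreement?

With two objectives the Pareto set is typically a curve, goals induce single-peaked preferences on it, and the answer is given by the median and its generalizations, see Moulin [11]. In higher dimensions the classical results are largely negative. For general convex preferences, a strategy-proof choice with a range of dimension at least two is dictatorial (Zhou [16]). A recent dictatorship theorem for strictly convex frontiers is given by Chen and Wang [5]. Coordinatewise medians [2] need a product set of alternatives, which a Pareto set is not.

The closest positive results concern the division of a fixed budget. Freeman et al. [8] treat $\ell_1$ preferences. Brandt, Greger, Segal-Halevi and Suksompong [3,4] treat Leontief utilities $\min_i q_i/p_i$ on the budget simplex. They prove that the Nash product rule is efficient and group strategy-proof, and characterize it with the help of a fairness axiom. Our use of critical objectives is adapted from their work. Their rule is tied to the simplex and is not among those constructed here.

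Two other sources should be named. Li and Xue [10] use generalized Leontief preferences, of the kind considered here, for dividing private goods. Comăneci and Joswig [6] study the tropical Fermat–Weber point, without reference to incentives, and prove that it is unique when $m$ and $n$ are coprime. It turns out to be our symmetric rule in the case of single reference points.

The present paper goes further in three respects. First, one rule serves all attainable sets and all paths of aspirations. Second, the translation-covariant rules are classified completely, assuming only that no single member can gain on models with one linear constraint. Third, the cones that permit equal treatment are identified exactly.

## 2. BASIC THEORY

### Fundaments

Let $N=\{1,\dots,m\}$ be the members and $I$ the set of $n$ objectives. All objectives are maximized, which reverses the sign convention of [14]. Let $D\subset R^n$ be a closed, convex, pointed cone with nonempty interior, and let $D^*$ be its dual. Write $p\le q$ if $q-p\in D$, and $p\ll q$ if $q-p\in\operatorname{int}D$.

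An *aspiration path* is the image $\Gamma$ of a continuous map $\gamma:R\to R^n$ with two properties: $\gamma(s)\ll\gamma(t)$ for $s<t$, and every point of $R^n$ lies between two points of $\Gamma$. For $D=R^n_+$ this means that each $\gamma_i$ is an increasing bijection of $R$. A member with path $\Gamma$ judges $q$ by

$$u(q)=\max\{t:\gamma(t)\le q\},\qquad a(q)=\gamma(u(q)). \tag{1}$$

Thus $a(q)$ is the highest aspiration met by $q$. It is the only point of $\Gamma$ with $q-a(q)\in\partial D$, and

$$u(p)\ge u(q)\iff p\ge a(q),\qquad u(p)>u(q)\iff p\gg a(q). \tag{2}$$

A path $z+Rd$ with $d\in\operatorname{int}D$ is called *straight*. For $D=R^n_+$, a single reference point $z$ is represented by $z+R\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. Then $u(q)=\min_i(q_i-z_i)$ is the Chebyshev achievement function [15]. Curved paths describe members whose priorities change as their aspirations rise.

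A *model* is a closed set $Q$ with $\emptyset\ne Q\ne R^n$ and $Q-D=Q$. A compact set $Q_0$ of attainable objectives gives the model $Q_0-D$. A model is *linear* if it is a half-space with normal in $\operatorname{int}D^*$. No two points of $\partial Q$ are related by $\ll$. Every path therefore meets $\partial Q$ exactly once, and this point is the *response* of the model to the path.

Fix a translation-invariant class $\mathcal P$ of admissible paths. A *rule* $A$ assigns a path $A(\boldsymbol\Gamma)$ to each profile $\boldsymbol\Gamma=(\Gamma_1,\dots,\Gamma_m)\in\mathcal P^N$. The *outcome* on a model is the response to $A(\boldsymbol\Gamma)$. The rule is called:

-- *strategy-proof* on a model if no member can obtain a strictly preferred outcome by changing only her own statement;

-- *covariant* if translating all stated paths by a vector translates $A(\boldsymbol\Gamma)$ by that vector;

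-- *anonymous* if it is invariant under permutations of the members;

-- *neutral* (for $D=R^n_+$) if it commutes with permutations of the objectives.

### Critical Objectives and Constitutions

Up to and including Theorem 2, let $D=R^n_+$. The *critical objectives* of member $k$ at $q$ form the nonempty set

$$C_k(q)=\{i:q_i=a_k(q)_i\}=\arg\min_i\gamma_{k,i}^{-1}(q_i).$$

For $S\subset I$, put $K_S(q)=\{k:C_k(q)\subset S\}$. These are the members who would gain if the objectives in $S$ were raised, even at a small cost to the others.

Let $E$ be the disjoint union of $N$ and $I$. A *constitution* labels each nonempty proper subset of $E$ as *winning* or *losing*, subject to two conditions.

(C1) Each single member is winning, and each single objective is losing.

(C2) In no partition of $E$ into two or three nonempty parts do all parts have the same label.

That $K\cup S$ is winning means that the coalition $K$ is strong enough to have the objectives $S$ raised at the expense of the rest. For example, take positive numbers $w_k$ and $g_i$, each family summing to one, and declare

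$$K\cup S\text{ winning}\iff \sum_{k\in K}w_k>\sum_{i\in S}g_i. \tag{3}$$

This is a constitution whenever equality occurs for no nonempty proper subset of $E$. In particular, $w_k=1/m$ with generic $g$ gives one that treats all members equally.

The following consequences of (C1) and (C2) will be used freely. Complementary sets have opposite labels. The union of two disjoint sets with the same label is proper and has that label. Hence a winning set stays winning when members are added. A losing set stays losing when objectives are added, or when members are removed and something remains.

Call a nonempty proper set $S\subset I$ *overdemanded* at $q$ if $K_S(q)\cup S$ is winning. Call $q$ *balanced* if no set is overdemanded at $q$. Let $B(\boldsymbol\Gamma)$ be the set of balanced points.

### Sufficient Conditions for Truthful Agreement

**Lemma 1** (Comparison of Balanced Points). *Let $q\in B(\boldsymbol\Gamma)$ and $p\in B(\boldsymbol\Gamma')$, and let $\rhd$ stand throughout for either $>$ or $\ge$. Suppose that $u_k(p)\rhd u_k(q)$ for every $k$ with $\Gamma'_k\neq\Gamma_k$, where $u_k$ is defined by $\Gamma_k$. Then $S=\{i:p_i\rhd q_i\}$ is either empty or all of $I$.*

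*Proof.* If $u_k(p)\rhd u_k(q)$ and $i\in C_k(q)$, then
$$p_i\ge\gamma_{k,i}(u_k(p))\rhd\gamma_{k,i}(u_k(q))=q_i.$$
So $C_k(q)\subset S$ for such a member.

Any other member has the same path in both profiles, and $C_k(p)\subset I\setminus S$. Indeed, $i\in C_k(p)\cap S$ would give $\gamma_{k,i}(u_k(p))=p_i\rhd q_i\ge\gamma_{k,i}(u_k(q))$, and hence $u_k(p)\rhd u_k(q)$.

Suppose $S$ is nonempty and proper. Since $q$ is balanced, $K_S(q)\cup S$ is losing, and its complement is winning. Every member in that complement has all her critical objectives at $p$ in $I\setminus S$. Hence $I\setminus S$ is overdemanded at $p$ for $\boldsymbol\Gamma'$, a contradiction. ∎

**Lemma 2** (Existence of Balanced Points). *For every constitution and profile, every objective $j$ and every level $t$, there is a balanced point with $q_j=t$.*

The proof is given in the Appendix. It does not assume that the constitution has the form (3).

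**Theorem 1** (Truthful Agreement on Every Model). *Let $D=R^n_+$ and fix a constitution. Then $B(\boldsymbol\Gamma)$ is an aspiration path for every profile, so $B$ is a rule. It commutes with arbitrary increasing bijections of the separate objective scales. On every model $Q$, the outcome $q$ for truthful statements has the following properties.*

*(a) No point of $Q$ is strictly preferred to $q$ by all members.*

*(b) No coalition can make all its members strictly better off by misstating their paths.*

*(c) Suppose $q$ is Pareto-optimal in $Q$. Then every other point of $Q$ is strictly worse for some member, and every joint misstatement that changes the outcome strictly harms one of those who misstate.*

*Proof.* By Lemma 1 with $\boldsymbol\Gamma'=\boldsymbol\Gamma$ and $>$, any two distinct balanced points are related by $\ll$. By Lemma 2, each coordinate takes every real value on $B(\boldsymbol\Gamma)$. The coordinates are therefore increasing bijective functions of one another, and $B(\boldsymbol\Gamma)$ is a path. Changes of scale preserve critical objectives, and so they preserve balance.

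Every objective $i$ is critical at $q$ for some member, since otherwise $I\setminus\{i\}$ would be overdemanded. By (2), a point weakly preferred by everybody is thus $\ge q$, and a point strictly preferred by everybody is $\gg q$. This gives (a) and the first part of (c).

Let $p$ be the outcome after a misstatement, and suppose $u_k(p)\rhd u_k(q)$ for all who misstate. The set $S$ of Lemma 1 contains their critical objectives at $q$, so $S=I$. With $>$ this gives $p\gg q$, which is impossible on $\partial Q$. With $\ge$ it gives $p\ge q$, so $p=q$ when $q$ is Pareto-optimal. ∎

The group can thus settle its goals before the model is known, and then consult any model exactly as a single decision maker would.

### Necessary Conditions

The next theorem shows that there are no other covariant solutions, even if one asks for much less than Theorem 1 provides.

**Theorem 2** (Classification of Strategy-Proof Rules). *Let $D=R^n_+$, and let $\mathcal P$ contain all paths $z+R\mathbf 1$. A rule on $\mathcal P$ is covariant and strategy-proof on all linear models if and only if it is the rule $B$ of some constitution. This constitution is unique.*

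The proof is given in the Appendix. The theorem applies, in particular, when only single reference points may be stated, and when all paths may be stated.

Observe that independence of the origin, together with strategy-proofness, forces independence of the scales. Similarly, resistance to individual manipulation on half-spaces forces resistance to coalitions on all models.

For $n=2$ a constitution amounts to a monotone family of coalitions that contains $N$ and omits $\emptyset$. One then recovers the translation-covariant generalized medians of [11].

### General Positive Cones

A cone is *simplicial* if it is generated by $n$ linearly independent vectors. A linear change of coordinates turns such a cone into $R^n_+$, so Theorem 1 applies to it. The result extends to no other cone.

**Theorem 3** (Cones That Permit Equal Treatment). *Let $\mathcal P$ contain all straight paths. An anonymous, covariant rule that is strategy-proof on all linear models exists if and only if $D$ is simplicial.*

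*More precisely, let $D$ be nonsimplicial, and let $A$ be covariant and strategy-proof on all linear models. Then there are a member $k$ and linearly independent $\lambda_1,\lambda_2,\lambda_3\in D^*$ such that, for every profile, $A(\boldsymbol\Gamma)$ and $\Gamma_k$ have the same image under*
$$q\mapsto(\langle\lambda_1,q\rangle,\langle\lambda_2,q\rangle,\langle\lambda_3,q\rangle).$$
*If, moreover, no two proper faces of $D^*$ together contain all its exposed rays, then $k$ can be chosen so that $A(\boldsymbol\Gamma)=\Gamma_k$ for every profile.*

The proof is given in the Appendix. The last case includes circular cones for $n\ge3$ and the cones of positive semidefinite matrices of order at least two.

## 3. APPLICATIONS AND LIMITS OF THE RULES

### The Symmetric Rule

**Corollary** (Uniqueness under Symmetry). *Let $D=R^n_+$, and let $\mathcal P$ consist of all paths, or of all paths $z+R\mathbf 1$. An anonymous, neutral, covariant rule that is strategy-proof on all linear models exists if and only if $\gcd(m,n)=1$. It is then unique, and its balanced points are given by*

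$$|K_S(q)|/m<|S|/n\quad\text{for all nonempty proper }S\subset I. \tag{4}$$

*Proof.* By Theorem 2, such rules correspond to constitutions in which the label of $K\cup S$ depends only on its type $(a,b)=(|K|,|S|)$. If $h=\gcd(m,n)>1$, then $E$ splits into $h$ parts of the same type. These have the same label, which is impossible.

Let $h=1$. The excess $e=a/m-b/n$ never vanishes on a nonempty proper subset, so (3) with uniform weights is a constitution. In any symmetric constitution, call a type *wrong* if it is losing with $e>0$ or winning with $e<0$. Suppose a wrong type exists, and take one with the largest $|e|$. Passing to the complement if necessary, assume that it is losing with $e>0$.

If $a\le m/2$, then $b<n/2$, and two disjoint copies form a wrong type with excess $2e$. If $b\ge n/2$, the same argument applies to the complement. In the remaining case $a>m/2$ and $b<n/2$. The complementary type then arises by removing members and adding objectives, so it is losing too. Each case is a contradiction, and so no type is wrong. ∎

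For $n=2$ this is the median of an odd number of voters. In general, (4) implies that an attainable alternative which improves $s\geq 1$ of the $n$ objectives is strictly preferred by less than the fraction $s/n$ of the group.

### Computation from Reference Points

Suppose the members state reference points $z^k$ and the constitution is (3). The balanced points are then the maximizers of

$$\sum_k w_k\min_i(q_i-z^k_i)-\sum_i g_iq_i. \tag{5}$$

Indeed, $q$ maximizes this concave function exactly when each $w_k$ can be distributed over $C_k(q)$ so that objective $i$ receives $g_i$. By the supply–demand form of Hall's theorem, this means $\sum_{k\in K_S(q)}w_k\le\sum_{i\in S}g_i$ for all $S$.

The average in [14] can therefore be replaced by the solution of one linear program. For uniform weights, (5) is the Fermat–Weber problem of [6], where condition (4) appears as "even splitting".

For two members and three objectives, the symmetric rule gives the common reference point $\max(z^1,z^2+c\mathbf 1)$. The maximum is taken by components, and $c$ is the median of the three numbers $z^1_i-z^2_i$.

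### Models with Gaps

If $Q=Q_0-R^n_+$, the outcome $q$ is a vector of agreed levels which some point of $Q_0$ meets. When $q$ is only weakly Pareto-optimal, that point may contain a surplus. The incentive guarantee concerns the agreed levels and does not cover the surplus.

This restriction cannot be removed in general. On $Q_0=\{(0,1,1),(1,0,1),(1,1,0)\}$, reference points induce every strict ranking. By the Gibbard–Satterthwaite theorem [9,13], every strategy-proof choice onto these three points is dictatorial on those rankings.

## 4. CONCLUSIONS

For members who think in terms of goals, in the sense of (1), a truthful agreement on goals is possible with any finite number of objectives. It needs no scales and no prior knowledge of the model. Its covariant forms are exactly the constitutions, and, when all straight paths are admitted, equal treatment is possible exactly for simplicial cones.

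We have not classified rules that distinguish an origin, or procedures that use the model while merging the goals. Infinite-dimensional objective spaces also remain open.

## REFERENCES

[1] Arrow, K.J., *Social Choice and Individual Values*, 2nd ed., Wiley, New York, 1963.

[2] Border, K.C. and J.S. Jordan, Straightforward Elections, Unanimity and Phantom Voters, *Review of Economic Studies*, Vol. 50, 153-170, 1983.

[3] Brandt, F., M. Greger, E. Segal-Halevi, and W. Suksompong, Coordinating Charitable Donations, arXiv:2305.10286.

[4] Brandt, F., M. Greger, E. Segal-Halevi, and W. Suksompong, Optimal Budget Aggregation with Star-Shaped Preferences, arXiv:2402.15904.

[5] Chen, S. and P. Wang, Strategy-Proof Choice on Strictly Convex Frontiers, arXiv:2609.26302.

[6] Comăneci, A. and M. Joswig, Tropical Medians by Transportation, arXiv:2205.00036.

[7] Demange, G., D. Gale, and M. Sotomayor, Multi-Item Auctions, *Journal of Political Economy*, Vol. 94, 863-872, 1986.

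[8] Freeman, R., D.M. Pennock, D. Peters, and J. Wortman Vaughan, Truthful Aggregation of Budget Proposals, *Journal of Economic Theory*, Vol. 193, 105234, 2021.

[9] Gibbard, A., Manipulation of Voting Schemes: A General Result, *Econometrica*, Vol. 41, 587-601, 1973.

[10] Li, J. and J. Xue, Egalitarian Division under Leontief Preferences, *Economic Theory*, Vol. 54, 597-622, 2013.

[11] Moulin, H., On Strategy-Proofness and Single Peakedness, *Public Choice*, Vol. 35, 437-455, 1980.

[12] Rockafellar, R.T., *Convex Analysis*, Princeton University Press, 1970.

[13] Satterthwaite, M.A., Strategy-Proofness and Arrow's Conditions, *Journal of Economic Theory*, Vol. 10, 187-217, 1975.

[14] Wierzbicki, A.P., *The Use of Reference Objectives in Multiobjective Optimization: Theoretical Implications and Practical Experience*, IIASA WP-79-66, 1979.

[15] Wierzbicki, A.P., On the Completeness and Constructiveness of Parametric Characterizations to Vector Optimization Problems, *OR Spektrum*, Vol. 8, 73-87, 1986.

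[16] Zhou, L., Impossibility of Strategy-Proof Mechanisms in Economies with Pure Public Goods, *Review of Economic Studies*, Vol. 58, 107-119, 1991.

## APPENDIX: PROOFS

### Proof of Lemma 2

The idea of seeking a lowest point without overdemanded sets comes from auction theory [7]. We use induction on $n\ge1$, for all nonempty groups and all constitutions. For $n=1$ every point is balanced. For $n\ge2$ put

$$P=\{q:\ q_j=t,\text{ and no set }S\text{ with }j\notin S\text{ is overdemanded at }q\}.$$

If the other coordinates are large, then $C_k(q)=\{j\}$ for all $k$, so $P\neq\emptyset$. Since $C_k(q')\subset C_k(q)$ for $q'$ near $q$, being overdemanded is an open condition, and $P$ is closed.

At each $q\in P$, objective $j$ is critical for some $k$, since otherwise $I\setminus\{j\}$ would be overdemanded. So $q$ lies above the point of $\Gamma_k$ whose $j$-th coordinate is $t$. Hence $P$ is bounded below, and $\sum_i q_i$ attains its minimum on $P$ at some point $q$.

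Suppose this $q$ is not balanced. Let $S$ be an inclusion-maximal overdemanded set, so that $j\in S$. Put $K=K_S(q)$, $M=N\setminus K$ and $T=I\setminus S$.

*The reduced problem.* Its objectives are $T$, and its members are $M\cup\{*\}$. The new member $*$ stands for the winning set $K\cup S$. With this substitution the original labels define a constitution. Give the members of $M$ the projections of their paths on $R^T$, and give $*$ any path through $q_T$. At $q_T$ the reduced critical set of $k\in M$ is the nonempty set $C_k(q)\cap T$, and that of $*$ is $T$.

The point $q_T$ is balanced in the reduced problem. Otherwise $K'\cup U$ would be winning for some nonempty proper $U\subset T$, where $K'=\{k\in M:C_k(q)\cap T\subset U\}$. Its union with $K\cup S$ would be winning too. Since $K\cup K'\subset K_{S\cup U}(q)$, the set $S\cup U$ would be overdemanded, contrary to the maximality of $S$.

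*Lowering the objectives in $T$.* By induction and Lemma 1, the balanced points of the reduced problem form a path. Choose $p\ll q_T$ on this path, close to $q_T$, and put $q'=(q_S,p)$.

For $k\in K$ we have $C_k(q')=C_k(q)$, because the objectives in $T$ had slack. For $k\in M$ the value $u_k$ has strictly decreased while $q_S$ is unchanged. Thus $C_k(q')\subset T$, and it equals the reduced critical set at $p$.

Let $H\subset I$ be nonempty with $j\notin H$. Then $K_H(q')\cup H$ is the disjoint union of

$$X=K_{H\cap S}(q)\cup(H\cap S)\quad\text{and}\quad Y=\{k\in M:C_k(q')\subset H\cap T\}\cup(H\cap T).$$

The set $X$ is empty or losing, since $q\in P$. If $H\cap T=\emptyset$, then $Y$ is empty. If $T\subset H$, then $Y=M\cup T$ is the complement of a winning set, and so it is losing. Otherwise $Y$ is losing because $p$ is balanced, after removing $*$ if necessary.

Hence $X\cup Y$ is losing, and $q'\in P$. This contradicts the minimality of $q$. ∎

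### A Lemma for Arbitrary Cones

For general $D$, define the *critical face*

$$F_k(q)=\{\lambda\in D^*:\langle\lambda,q-a_k(q)\rangle=0\}.$$

It is a nonzero exposed face of $D^*$, possibly $D^*$ itself. For $D=R^n_+$ it is generated by the unit vectors indexed by $C_k(q)$, and we identify the two.

**Lemma 3** (Only Critical Faces Matter). *Let $A$ be strategy-proof on all linear models. If $q\in A(\boldsymbol\Gamma)$, and the critical faces for $\boldsymbol\Gamma'$ satisfy $F'_k(q)\supset F_k(q)$ for all $k$, then $q\in A(\boldsymbol\Gamma')$.*

*Proof.* We first show that, for any two profiles differing only in the path of $k$,

$$x\in A(\boldsymbol\Gamma),\quad y\in A(\boldsymbol\Gamma'),\quad u_k(y)>u_k(x)\quad\Longrightarrow\quad y\gg x. \tag{A1}$$

Suppose $y\not\gg x$. Lower $y$ slightly along its path to a point $y'$ with $u_k(y')>u_k(x)$. Then $y'-x$ lies in neither $D$ nor $-D$. So it is orthogonal to some $\lambda\in\operatorname{int}D^*$. On the linear model with normal $\lambda$ and with $x,y'$ on its boundary, member $k$ gains by stating $\Gamma'_k$. This proves (A1).

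For the lemma it suffices to change one path $\Gamma_k$ at a time. Let $p^-$ be the highest point of $A(\boldsymbol\Gamma')$ with $p^-\le q$, and let $p^+$ be the lowest with $p^+\ge q$. Neither inequality holds in the sense of $\ll$.

Apply (A1) with $\Gamma'_k$ as the true path. It gives $u'_k(q)\le u'_k(p^-)$, that is, $a'_k(q)\le p^-\le q$. Every $\lambda\in F'_k(q)$ therefore vanishes on $q-p^-$.

Apply (A1) with $\Gamma_k$ as the true path. It gives $u_k(p^+)\le u_k(q)$, so some nonzero $\lambda\in D^*$ vanishes on $p^+-a_k(q)$. This $\lambda$ vanishes on both summands $p^+-q$ and $q-a_k(q)$. Hence $\lambda\in F_k(q)\subset F'_k(q)$, and $\langle\lambda,p^+-p^-\rangle=0$.

Distinct points of a path differ by an element of $\pm\operatorname{int}D$. Thus $p^+=p^-=q$. ∎

Now let $A$ also be covariant. Call an $m$-tuple of nonzero exposed faces *stable* if it contains, entry by entry, the tuple of critical faces at some point of $A(\boldsymbol\Gamma)$ for some profile. Enlarging entries preserves stability, and $(D^*,\dots,D^*)$ is stable. By translation and Lemma 3, for every profile,

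$$q\in A(\boldsymbol\Gamma)\iff(F_1(q),\dots,F_m(q))\text{ is stable}. \tag{A2}$$

### Proof of Theorem 2

Sufficiency follows from Theorem 1. For necessity, let $S\subset I$ be nonempty and proper. Let $\tau(K,S)$ be the tuple with entries $S$ on $K$ and $I$ elsewhere. Declare $K\cup S$ losing if $\tau(K,S)$ is stable, and winning otherwise. Declare nonempty subsets of $N$ winning, and proper subsets of $E$ containing $I$ losing.

Then (C1) holds, and adding members to a winning set keeps it winning. By (A2) and enlargement of entries,

$$q\in A(\boldsymbol\Gamma),\quad K\subset K_S(q)\quad\Longrightarrow\quad K\cup S\text{ is losing}. \tag{A3}$$

To verify (C2), first take a partition into two or three parts $K_r\cup S_r$ with every $S_r$ nonempty. Let the members of $K_r$ state $\mathbf 1_{S_r}+R\mathbf 1$, where $\mathbf 1_{S_r}$ is the indicator vector. Their critical objectives at $q$ are the minimizers of the components of $q-\mathbf 1_{S_r}$. Take $q\in A(\boldsymbol\Gamma)$ and put $\mu_r=\min_{i\in S_r}q_i$.

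If $\mu_r$ is the smallest of these numbers, the members of $K_r$ have all their critical objectives in $S_r$. If $\mu_r$ is the largest, the members outside $K_r$ have none in $S_r$. By (A3), therefore, *some part is losing, and the complement of some part is losing*.

With two parts, the tuples of critical sets at the points $\mathbf 1_{S_2}$ and $\mathbf 1_{S_1}$ are $\tau(K_1,S_1)$ and $\tau(K_2,S_2)$. These points are incomparable, so they cannot both lie on $A(\boldsymbol\Gamma)$. Hence exactly one of the two parts is losing.

Complementary sets thus have opposite labels; when one of them contains $I$, this holds by definition. With three parts, the italicized statement now says that both labels occur.

It remains to treat three parts of which one contains no objective, and hence is winning. If all three were winning, adding that part to another would produce two complementary winning sets. This completes the proof of (C2).

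By (A3), $A(\boldsymbol\Gamma)\subset B(\boldsymbol\Gamma)$. Both are paths, so they are equal.

Finally, under any constitution, a point with critical sets $\tau(K,S)$ is balanced exactly when $K\cup S$ is losing. Such a point occurs for a profile of paths $z+R\mathbf 1$. So the rule determines the constitution. ∎

### Proof of Theorem 3

For simplicial $D$, use Theorem 1 with an anonymous constitution (3). Let $D$, and hence $D^*$, be nonsimplicial.

Represent each exposed ray of $D^*$ by one vector $\lambda$, and choose $y_\lambda\in D$ with $D^*\cap y_\lambda^\perp=R_+\lambda$. By Straszewicz's theorem [12, Theorem 18.6], every extreme point of a compact convex set is a limit of exposed points. Applied to a base of $D^*$, it shows that the exposed rays span $R^n$, and that $D^*$ is polyhedral if they are finite in number. Any three distinct extreme rays are linearly independent, so there are at least four exposed rays.

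We say that $x$ is positive on a face if $\langle\nu,x\rangle>0$ for all its nonzero elements $\nu$, and similarly for negative. For a straight path $z+Rd$, the nonzero elements of the critical face at $q$ are the minimizers over $D^*\setminus\{0\}$ of

$$\langle\nu,q-z\rangle/\langle\nu,d\rangle. \tag{A4}$$

*Step 1. Let $(F_k)$ and $(F'_k)$ be stable, and let $x\neq0$ lie outside $\pm\operatorname{int}D$. Then for some $k$, the vector $x$ is neither positive on $F_k$ nor negative on $F'_k$.*

Suppose otherwise. If $x$ is positive on $F_k=D^*\cap v^\perp$, where $v\in D$, then compactness gives $x+cv\in\operatorname{int}D$ for large $c$. Let $k$ state the line through $-cv$ and $x$. Her critical face is $F_k$ at $0$ and $D^*$ at $x$.

For each remaining $k$, the vector $x$ is negative on $F'_k=D^*\cap v'^\perp$. Let her state the line through $x-cv'$ and $0$, with $c$ large. Her critical face is $D^*$ at $0$ and $F'_k$ at $x$.

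By (A2), both $0$ and $x$ lie on the merged path. This is impossible.

Say that a coalition $K$ *holds* an exposed ray $\lambda$ if the tuple with entries $D^*$ on $K$ and $R_+\lambda$ elsewhere is stable. The whole group holds every ray.

*Step 2. If $K$ holds $\lambda$, then every stable tuple has $\lambda\in F_k$ for some $k\in K$.*

Otherwise take $x=y_\lambda-\varepsilon d$, with $d\in\operatorname{int}D$ and small $\varepsilon>0$. This vector is nonzero and lies outside $\pm\operatorname{int}D$. It is positive on each $F_k$ with $k\in K$, and negative on $R_+\lambda$. This contradicts Step 1.

In particular, the empty coalition holds no ray, and the faces of a stable tuple cover all exposed rays.

*Step 3. There is a set $\Lambda$ of at least four exposed rays with the following property. Let $d\in\operatorname{int}D$. Let a nonempty proper coalition state $Rd$, and let the others state $z+Rd$. Then, at any point of the merged path, one of the two critical faces $F,F'$ contains $\Lambda$. In case (iii) below, $z$ must avoid finitely many proper subspaces depending on $d$.*

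By Step 2, $F\cup F'$ contains every exposed ray. We use the first of the following cases that applies.

(i) *No two proper faces cover the exposed rays.* Let $\Lambda$ consist of all of them.

(ii) *There are infinitely many exposed rays.* Take a subspace $V$ of least dimension that contains infinitely many, and let $\Lambda$ consist of those in $V$. One of $F,F'$, say $D^*\cap v^\perp$, contains infinitely many elements of $\Lambda$. Minimality gives $V\subset v^\perp$, so this face contains $\Lambda$.

(iii) *The cone $D^*$ is polyhedral.* Let $G$ be a minimal face whose extreme rays are linearly dependent, and let $\Lambda$ be the set of these rays. Then $|\Lambda|\ge4$. Require $z$ to avoid every proper subspace of the form $F_1^\perp+F_2^\perp+Rd$, where $F_1,F_2$ are faces.

At the point $q$ in question, $q\in F^\perp+Rd$ and $q-z\in F'^\perp+Rd$. Therefore $F^\perp+F'^\perp+Rd=R^n$, which gives
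$$\dim(\operatorname{span}F\cap\operatorname{span}F')\le1.$$

Also $F\cap F'\ne\{0\}$. Otherwise, with $F=D^*\cap v^\perp$ and $v\in D$, the vector $v-\varepsilon d$ would be negative on $F$ and positive on $F'$ for small $\varepsilon>0$. That contradicts Step 1, applied to two copies of the present tuple. So the two spans intersect in $R\lambda_0$, where $R_+\lambda_0=F\cap F'$ is an extreme ray.

Suppose neither face contains $G$. By minimality, $G\cap F$ and $G\cap F'$ each have linearly independent extreme rays. Write a nontrivial dependence in $\Lambda$ as $\sigma=\sigma'$. Here $\sigma$ involves the rays lying in $F$, and $\sigma'$ involves the remaining rays, which lie in $F'$.

Independence gives $\sigma'\neq0$, so $\sigma'$ is a nonzero multiple of $\lambda_0$. Thus $\lambda_0\in D^*\cap\operatorname{span}(G\cap F')=G\cap F'$. It is then an extreme ray of $G\cap F'$ and a linear combination of its other extreme rays. This is a contradiction.

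*Step 4. For every coalition $K$ and all distinct $\lambda,\mu\in\Lambda$, exactly one of the statements "$K$ holds $\lambda$" and "$N\setminus K$ holds $\mu$" is true.*

This is clear for $K=\emptyset$ and $K=N$, so let $K$ be nonempty and proper. If $N\setminus K$ holds $\mu$, some stable tuple has all its entries on $K$ equal to $R_+\mu$. By Step 2, $K$ then does not hold $\lambda$.

To see that one statement is true, take $d=y_\lambda+y_\mu\in\operatorname{int}D$ and $z=y_\mu-y_\lambda$. The ratio $\langle\nu,z\rangle/\langle\nu,d\rangle$ is maximal exactly on the ray $\lambda$ and minimal exactly on the ray $\mu$. In case (iii), perturb $z$ as Step 3 requires. This preserves both properties, because there are finitely many extreme rays.

Let $K$ state $Rd$, with critical face $F$, and let the others state $z+Rd$, with critical face $F'$. If $\Lambda\subset F$, then (A4) gives $F'=R_+\lambda$, so $K$ holds $\lambda$. If $\Lambda\subset F'$, then (A4) gives $F=R_+\mu$, so $N\setminus K$ holds $\mu$. This proves Step 4.

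Given $\lambda,\lambda'\in\Lambda$, apply Step 4 with a third ray $\mu$. It follows that $K$ holds $\lambda$ exactly when it holds $\lambda'$. Call $K$ *decisive* if it holds all of $\Lambda$. Then exactly one of $K$ and $N\setminus K$ is decisive. The rest of the proof follows the pattern of Arrow's argument [1].

*Step 5. In every partition of $N$ into three nonempty coalitions, one coalition is decisive.*

Otherwise the union of any two is decisive. Choose four rays of $\Lambda$ and $d\in\operatorname{int}D$. Choose $z$ so that the four ratios $\langle\lambda,z\rangle/\langle\lambda,d\rangle$ are distinct. Let the $r$-th coalition state $rz+Rd$, and take a point of the merged path.

By Step 2, each of the four rays lies in at least two of the three critical faces. By (A4), rays common to two of these faces have the same ratio. So each of the three pairs of faces shares at most one of the four rays, a contradiction.

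*Conclusion.* Take a minimal decisive coalition $K$. If it had two or more members, split it into two nonempty parts. Neither part is decisive, and $N\setminus K$ is not decisive. This contradicts Step 5, or Step 4 when $K=N$. Hence $K=\{k\}$.

By Step 2, for every profile and every $q\in A(\boldsymbol\Gamma)$,

$$\langle\lambda,q\rangle=\langle\lambda,a_k(q)\rangle\qquad\text{for all }\lambda\in\Lambda.$$

Each $\langle\lambda,\cdot\rangle$ maps every path bijectively onto $R$. So $A(\boldsymbol\Gamma)$ and $\Gamma_k$ have the same image under any three of these functionals, and any three are linearly independent. In case (i), $\Lambda$ spans $R^n$, and $A(\boldsymbol\Gamma)=\Gamma_k$.

If $A$ were anonymous, every member would have this property with the same three functionals. That fails as soon as two members state straight paths with different images. ∎
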